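# How Many Diffusions Does a Dictionary Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive diffusion classifiers learn a convex combination of $K$ random-walk landing probabilities. To save parameters, the combination can be drawn from a small dictionary of fixed diffusions. This work determines, up to constant factors and for every $K$, the smallest dictionary that reproduces every diffusion to a fixed accuracy on undirected graphs with $N$ nodes. When $K$ is at least a power of $N$ and the error is measured in $\ell_1$, a dictionary tailored to the graph needs $\Theta(\log N)$ atoms. A single dictionary for all graphs needs $\Theta(\log^{3/2}N)$ atoms, but only $\Theta(\log^{5/4}N)$ if negative mixing weights are allowed. Relative accuracy at every node needs $\Theta(\log^2N)$. The upper bounds rest on entropy estimates for the first and second differences of the landing probabilities, which assume neither laziness nor a spectral gap. In particular, the even-step laws of a simple random walk on $N$ nodes always trace a path of total $\ell_1$ length $O(\log N)$.

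## I. Introduction

Many semi-supervised classifiers on graphs score a node by a weighted sum of the probabilities that a random walk, started at the labeled nodes, lands there after $1,\dots,K$ steps. Personalized PageRank and the heat kernel fix the weights in advance. The AdaDIF method of Berberidis, Nikolakopoulos and Giannakis [1] learns them for each class over the probability simplex.

For long walks, [1] proposes a *dictionary mode*, in which only the mixing weights of $D$ preselected diffusions are learned. It also proposes an *unconstrained mode*, in which weights may be negative. The experiments in [1] use ten hand-picked diffusions. How large must a dictionary be if it is to lose none of the expressive power of the full model?

On a directed path all $K$ landing probabilities have disjoint supports, so nothing can be saved. On undirected graphs we show that polylogarithmically many atoms suffice, however long the walks and however slowly the graph mixes. We also find the exact order. It depends on whether the dictionary may be chosen after seeing the graph. Less obviously, when it may not, the order depends on whether negative weights are allowed.

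Section II formulates the question and Section III answers it in $\ell_1$. Section IV treats node-wise accuracy, Section V discusses earlier work, and Section VI concludes. All proofs are in the Appendix.

**Notation.** Vectors and matrices are bold, $\mathbf e_k$ is a canonical vector, $\mathcal S^K$ is the probability simplex in $\mathbb R^K$, and $[n]:=\{1,\dots,n\}$. Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the accuracy parameters.

## II. Problem Statement and Modeling

Let $\mathcal G$ be an undirected graph without isolated nodes, with weight matrix $\mathbf W$, degrees $d_i$ and degree matrix $\mathbf D$. Put $\mathbf H:=\mathbf W\mathbf D^{-1}$ and $\pi_i:=d_i/\sum_jd_j$. A seed distribution $\mathbf v$ gives the landing probabilities and diffusions
$$\mathbf p^{(k)}:=\mathbf H^k\mathbf v,\qquad \mathbf f(\boldsymbol\theta):=\sum_{k=1}^K\theta_k\mathbf p^{(k)}.$$
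An *instance* is a simple unweighted graph of this kind with at most $N$ nodes, not necessarily connected, together with a seed. Our lower bounds use only seeds that are uniform on a set of nodes, as in [1].

A *dictionary* is a matrix $\mathbf C\in\mathbb R^{K\times D}$ whose columns, called atoms, lie in $\mathcal S^K$. Mixing weights $\boldsymbol\phi$ are admissible in *simplex mode* if $\boldsymbol\phi\in\mathcal S^D$. They are admissible in *unconstrained mode* if $\mathbf 1^{\mathsf T}\boldsymbol\phi=1$.

**Definition 1 ($\epsilon$-complete dictionary).** A dictionary is $\epsilon$-complete for an instance if, for every $\boldsymbol\theta\in\mathcal S^K$, some admissible $\boldsymbol\phi$ satisfies
$$\|\mathbf f(\mathbf C\boldsymbol\phi)-\mathbf f(\boldsymbol\theta)\|_1\le\epsilon .$$
It is *universal* if it is $\epsilon$-complete for every instance.

The weights $\boldsymbol\phi$ may depend on the instance. We study three sizes:

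- $D_{\rm tail}$ is the least $D$ such that each instance has an $\epsilon$-complete dictionary of size $D$ in simplex mode.
- $D_{\rm unc}$ is the least size of a universal dictionary in unconstrained mode.
- $D_{\rm univ}$ is the least size of a universal dictionary in simplex mode.

Throughout,
$$\nu:=\log N,\qquad \bar K:=\min\{K,N\},\qquad L:=\log\bar K .$$

## III. Optimal Dictionaries of Diffusions

**Theorem 1.** *Fix $0<\epsilon\le1/20$. For all sufficiently large $N$ and all $K\ge1$,*
$$\begin{aligned}
D_{\rm tail}&\asymp\min\Big\{K,\ \frac{\nu}{\log\nu}+\sqrt\nu\,L^{1/2}\Big\},\\
D_{\rm unc}&\asymp\min\Big\{K,\ \frac{\nu}{\log\nu}+\sqrt\nu\,L^{3/4}\Big\},\\
D_{\rm univ}&\asymp\min\Big\{K,\ \frac{\nu}{\log\nu}+\sqrt\nu\,L\Big\}.
\end{aligned}$$
*The lower bound for $D_{\rm tail}$ holds in unconstrained mode as well.*

Negative weights therefore do not reduce the worst-case order of a tailored dictionary. For long walks, they shrink a universal one by a factor of order $\log^{1/4}N$.

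### A. Speed of the landing probabilities

The upper bounds come from limits on how fast $\mathbf p^{(k)}$ can move. Since the graph may be bipartite, we compare steps of equal parity:
$$\Delta_k:=\|\mathbf p^{(k)}-\mathbf p^{(k+2)}\|_1,\qquad \Gamma_k:=\|\mathbf p^{(k)}-2\mathbf p^{(k+2)}+\mathbf p^{(k+4)}\|_1 .$$
Both are nonincreasing in $k$, because $\mathbf H$ contracts $\ell_1$.

In this subsection the graph may be weighted. Let $h$ be an integer with $h\ge\max\{8,\log(1/\min_i\pi_i)\}$. For instances with large $N$ we take $h=\lceil2\nu\rceil$. The relative entropy $I_k:=\mathrm{KL}(\mathbf p^{(k)}\|\boldsymbol\pi)$ is nonincreasing and lies in $[0,h]$.

**Theorem 2.** *For every seed $\mathbf v$ and all integers $k\ge0$ and $m$:*

*(a)* $\Delta_k\le 3e^{h/(2k+2)}/\sqrt{k+1}$.

*(b) If $m\ge h$, then* $\Delta_{4m}\le5\sqrt{I_m-I_{2m}}\,/m$.

*(c) If $m\ge h^2$ and $\mathbf v\ge\boldsymbol\pi/2$, then* $\Gamma_{8m}\lesssim(1+I_m-I_{8m})/m^2$.

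Parts (b) and (c) charge the motion on each time scale to the entropy spent on that scale. The total budget is $h$, which gives the following.

**Corollary 1.** *For every seed and every $K\ge2$,*
$$\Delta_k\le 40\sqrt h/k\quad\text{for }k\ge4h,\tag{1}$$
$$\sum_{k\le K}\Delta_k\lesssim\frac h{\log h}+\sqrt{h\log K},\tag{2}$$
$$\sum_{j:\ 8h^2\le2^j\le K}4^j\,\Gamma_{2^j}\lesssim h+\log K.\tag{3}$$
*The supremum of $\sum_{k\ge0}\Delta_k$ over all instances is $\Theta(\log N)$.*

### B. Simplex dictionaries

Both optimal simplex dictionaries consist of single steps $\mathbf e_k$. The tailored one stores a new step whenever the accumulated $\Delta_k$ in a parity class exceeds $\epsilon$, so it can be built during the power iteration. The universal one applies the same rule to worst-case bounds on $\Delta_k$. It is larger because it cannot know on which time scale a graph will spend its entropy.

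**Remark 1.** It follows that on any instance, every diffusion is within $\epsilon$ of one with $O(\log N)$ nonzero coefficients. The saving is in learned parameters and stored vectors. The walk itself must still be run.

### C. Unconstrained dictionaries

The exponent $3/4$ can be explained informally. Expand $k\mapsto\mathbf p^{(k)}$ in hat functions on each of about $L$ dyadic ranges of $k$. By (3), the corrections at resolution $\omega$ have total size about $\nu/\omega^2$ over all ranges. Signed weights let different ranges share atoms, at the price of cross-talk of order $L^{-1/2}$. Sharing becomes harmless once $\omega^2\gtrsim\nu/\sqrt L$. Only the coarser resolutions need atoms of their own, about $\sqrt\nu L^{-1/4}$ per range.

## IV. Dictionaries Accurate at Every Node

An $\ell_1$ guarantee can miss nodes that carry little mass. To protect those nodes, fix $\tau\ge1$ and replace the condition in Definition 1 by
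$$\big|[\mathbf f(\mathbf C\boldsymbol\phi)-\mathbf f(\boldsymbol\theta)]_i\big|\le\epsilon\big([\mathbf f(\boldsymbol\theta)]_i+N^{-\tau}\big)\quad\text{for all }i.\tag{4}$$
Suppose (4) holds for every class. Then the predicted label is unchanged at every node whose two largest scores satisfy $f_1-f_2>\epsilon(f_1+f_2+2N^{-\tau})$.

The relevant speed limit is a Harnack inequality in time, valid on weighted graphs. Its lower half follows from Sağlam's inequality [2].

**Proposition 1.** *Let $0<\rho\le1$ and $\kappa:=h+\log(2/\rho)$. For every seed, every node $i$ and every $k\ge8\kappa$,*
$$\left|\log\frac{p_i^{(k+2)}+\rho\pi_i}{p_i^{(k)}+\rho\pi_i}\right|\le\frac{8\kappa}k .$$

**Theorem 3.** *Fix $0<\epsilon\le1/20$ and $\tau\ge1$, and let $N$ be sufficiently large. For every $K$, there is a universal dictionary of size $O(\nu\log(1+\bar K/\nu))$ that achieves (4) in simplex mode. Some instance requires this order in simplex mode, even if the dictionary is tailored to it.*

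## V. Contributions in Context of Prior Works

The dictionary and unconstrained modes are due to [1]. The analysis there bounds the useful walk length through the spectral gap and does not address dictionary size. Vial and Subramanian [3] study the approximate dimension of PageRank vectors as the seed varies. Here the seed is fixed and the diffusion varies. We know of no earlier determination of the sizes in Theorems 1 and 3.

The best earlier estimate we know for arbitrary discrete-time walks comes from Sağlam [2]. His inequality, stated in Appendix A, implies $\Delta_k\le4h/k$. This gives path length and dictionary size $O(\log^2N)$. Bound (1) replaces $h$ by $\sqrt h$, and (2) brings the path length to its true order. The upper half of Proposition 1 uses his device of measuring the entropy of a bridge in both time directions.

Shkolnikov [4] used an entropy identity to bound the number of time scales on which a continuous-time reversible chain moves. We use the one-step form of that identity, but must also count the motion within each scale.

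In continuous time, the analogue of Theorem 2(b) follows from known results: the thermodynamic uncertainty relation of Liu, Gong and Ueda [5], or its Fisher-information form due to Nishiyama and Hasegawa [6]. The discrete-time relation in [5] divides by the minimal staying probability, which is zero for simple random walk. This is a real obstacle, since the term $\nu/\log\nu$ in Theorem 1 arises from walks that almost never hesitate. Theorem 2(a) overcomes it. Its exponential form resembles the steady-state bound of Proesmans and Van den Broeck [7].

Several tools are classical. Pairing forward and backward martingale increments is in the spirit of Lyons and Zheng [8]. Multilevel discretization and the trace argument for projectors come from the theory of widths [9]. The incoherent matrices are DeVore's [10], and reading time from a Hamming weight is the usual Ehrenfest-urn argument [11].

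## VI. Conclusions

The size of a complete dictionary is governed by the entropy a walk can spend, and the four formulations studied here have four different orders. The results are worst-case and asymptotic. The constants are large, and the optimal dependence on $\epsilon$ was not determined. The node-wise problem in unconstrained mode also remains open.

## Appendix

Write $P:=\mathbf H^{\mathsf T}$ and let $(X_k)$ be the walk with $X_0\sim\mathbf v$. The function $c(x,y):=\pi_xP(x,y)$ is symmetric. The densities $u_k(x):=p^{(k)}_x/\pi_x$ satisfy $u_{k+1}=Pu_k$ and $u_k\le e^h$. We use the standard inequality
$$\sum_x(\sqrt{p_x}-\sqrt{q_x})^2\le\mathrm{KL}(\mathbf p\|\mathbf q).\tag{5}$$

### A. Proof of Proposition 1

Replace $\mathbf v$ by $(\mathbf v+\rho\boldsymbol\pi)/(1+\rho)$. Then $u_k\ge\rho/2=e^{h-\kappa}$ for all $k$. We must bound $u_{n+2}(i)/u_n(i)$ for $n\ge8\kappa$.

*Lower bound.* Theorem 1.3 of [2] states the following. If $\mathbf S$ is symmetric with nonnegative entries and $\mathbf a,\mathbf b$ are nonnegative Euclidean unit vectors, then $m_n:=\mathbf a^{\mathsf T}\mathbf S^n\mathbf b$ satisfies $m_{n+2}\ge m_n^{1+2/n}$.

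Take $\mathbf S=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$, $\mathbf a=\mathbf e_i$, and $b_x\propto\sqrt{\pi_x}\,u_0(x)$. Then
$$m_n=\frac{\sqrt{\pi_i}\,u_n(i)}{(\sum_x\pi_xu_0(x)^2)^{1/2}}\ge e^{-h}u_n(i)\ge e^{-\kappa}.$$
Hence $u_{n+2}(i)/u_n(i)\ge e^{-2\kappa/n}$.

*Upper bound.* Let $G_k:=P^{n+2-k}\mathbf e_i$, and let $\mathbb E^*$ denote expectation given $X_{n+2}=i$. Fix $0\le k\le n$. Given also $X_{k+1}=y$, the states $X_k$ and $X_{k+2}$ have densities
$$\alpha(x)=\frac{u_k(x)}{u_{k+1}(y)},\qquad\beta(x)=\frac{G_{k+2}(x)}{G_{k+1}(y)}$$
with respect to $P(y,\cdot)$. Write $\langle\cdot\rangle$ for the mean under $P(y,\cdot)$. Since $p_i^{(n)}=\sum_{x,y}c(y,x)u_k(x)G_{k+2}(x)$, we have $p_i^{(n)}/p_i^{(n+2)}=\mathbb E^*\langle\alpha\beta\rangle$. By $\alpha\beta\ge2\sqrt{\alpha\beta}-1$ and (5),
$$1-\langle\alpha\beta\rangle\le\langle(\sqrt\alpha-\sqrt\beta)^2\rangle\le2\langle\alpha\log\alpha\rangle+2\langle\beta\log\beta\rangle .$$
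Therefore
$$1-\frac{p_i^{(n)}}{p_i^{(n+2)}}\le2\,\mathbb E^*\log\frac{u_k(X_k)}{u_{k+1}(X_{k+1})}+2\,\mathbb E^*\log\frac{G_{k+2}(X_{k+2})}{G_{k+1}(X_{k+1})}.$$
Sum over $0\le k\le n$. Add the first term for $k=n+1$ and the second for $k=-1$, both of which are averaged relative entropies and so nonnegative. The right side telescopes to
$$2\,\mathbb E^*\log\frac{u_0(X_0)}{u_{n+2}(i)}+2\,\mathbb E^*\log\frac1{G_0(X_0)}\le4\kappa .$$
Here we used Jensen's inequality and $\mathbb E^*[1/G_0(X_0)]\le1/p_i^{(n+2)}\le e^\kappa$. Thus $u_n(i)/u_{n+2}(i)\ge1-4\kappa/n\ge e^{-8\kappa/n}$. ∎

### B. Proof of Theorem 2

By continuity we may assume $\mathbf v>0$. Fix $n\ge0$ and a function $g$ on the nodes, and put $\|g\|^2:=\mathbb E\,g(X_{n+2})^2$. Define
$$G_k:=P^{n+2-k}g,\qquad a_k(x,y):=G_{k+1}(y)-G_k(x),\qquad w_k:=G_{k+2}-G_k .$$
Since $G_k(X_k)$ is a martingale, the numbers $\sigma_k^2:=\sum_{x,y}c(x,y)u_k(x)a_k(x,y)^2$ satisfy
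$$\sum_{k=0}^{n+1}\sigma_k^2\le\|g\|^2.\tag{6}$$
The process $M_k:=w_k(X_k)$, $0\le k\le n$, is also a martingale, with mean $\delta:=g^{\mathsf T}(\mathbf p^{(n)}-\mathbf p^{(n+2)})$. Crossing an edge and returning gives the key identity
$$w_k(x)=a_k(x,y)+a_{k+1}(y,x).\tag{7}$$

**Part (a).** Choose $|g|\le1$ with $\delta=\Delta_n$. We may assume $\delta>2/\sqrt{n+1}$. Let $R_k:=u_k(X_k)/u_{k+1}(X_{k+1})$.

Apply $sa^2+tb^2\ge\frac{st}{s+t}(a+b)^2$ to (7), with $s=u_k(x)$ and $t=u_{k+1}(y)$. Summing against $c(x,y)$ and using (6) gives
$$\sum_{k=0}^n\mathbb E\frac{M_k^2}{1+R_k}\le2.\tag{8}$$

Next let $Y:=\prod_{k=0}^n(1+R_k)$. By reversibility, a path $x_0,\dots,x_{n+1}$ has probability $u_0(x_0)\pi_{x_{n+1}}\prod_kP(x_{k+1},x_k)$. Bound the prefactor $u_0(x_0)$ by $e^h$ and sum over $x_0,x_1,\dots$ in turn. Since $\sum_xP(y,x)(1+u_k(x)/u_{k+1}(y))=2$, we get
$$\mathbb EY\le2^{n+1}e^h.\tag{9}$$

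We now tilt the walk towards paths on which $|M_k|$ stays large. Set $Z_0:=|M_0|/\mathbb E|M_0|$. For $k<n$ set
$$Z_{k+1}:=Z_k\,\frac{|M_{k+1}|}{\mathbb E[\,|M_{k+1}|\mid X_k]},$$
with $Z_{k+1}:=0$ if $Z_k=0$. Finally set $Z_{n+1}:=Z_n$. Since $|M_k|$ is a submartingale, induction shows that $Z$ is a well-defined martingale of mean one, and that $\delta Z_k\le|M_k|\le2$ for $k\le n$.

Let $\mathbb Q$ be the law with density $Z_n$, and put $\zeta_k:=\mathbb E_{\mathbb Q}\log Z_k\ge0$. By Jensen's inequality,
$$\mathbb E\frac{Z_k^2}{1+R_k}\ge\mathbb E_{\mathbb Q}\frac{Z_k^2}{Z_{k+1}(1+R_k)}\ge\exp\big(2\zeta_k-\zeta_{k+1}-\mathbb E_{\mathbb Q}\log(1+R_k)\big).$$
Because $\zeta_{n+1}=\zeta_n$, we have $\sum_{k=0}^n(2\zeta_k-\zeta_{k+1})\ge0$. Also $\mathbb E_{\mathbb Q}\log Y\le\log(2\,\mathbb EY/\delta)$. Combining (8), (9) and the arithmetic–geometric mean inequality yields
$$(n+1)\delta^2\le4\,(2e^h/\delta)^{1/(n+1)}\le8e^{h/(n+1)} .$$
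The last step uses $2/\delta\le\sqrt{n+1}\le2^{n+1}$. This proves (a).

**Part (b).** Let $g$ be arbitrary, and now write $s=\sqrt{u_k(x)}$ and $t=\sqrt{u_{k+1}(y)}$. Martingale increments have mean zero, so $\sum c\,s^2a_k(x,y)=\sum c\,t^2a_{k+1}(y,x)=0$. Together with (7), this gives
$$\delta=\sum_{x,y}c(x,y)\,(s-t)\,\big[s\,w_k(x)-s\,a_k(x,y)+t\,a_{k+1}(y,x)\big].$$
By (5), $\sum c\,(s-t)^2\le\sum c\,s^2\log(s^2/t^2)=I_k-I_{k+1}$. Hence
$$|\delta|\le\sqrt{I_k-I_{k+1}}\,\big(\|M_k\|_{L^2}+\sigma_k+\sigma_{k+1}\big).$$
Take $n=4m$ and sum over $m\le k<2m$. Cauchy–Schwarz and (6) give
$$m|\delta|\le\sqrt{I_m-I_{2m}}\,\Big(\sqrt m\max_{m\le k<2m}\|M_k\|_{L^2}+2\|g\|\Big).\tag{10}$$
Suppose $|g|\le1$ and $m\ge h$. Since $w_k=(P^{n-k}-P^{n-k+2})g$ and $n-k>2m$, part (a) for the seed $\mathbf e_x$ gives $|w_k(x)|\le3e^{1/4}/\sqrt{2m}\le3/\sqrt m$. Substituting this in (10) proves (b).

**Part (c).** Keep $n=4m$ and $m\le k<2m$, with $g$ arbitrary. Proposition 1, with $\rho=1$ and seed $\mathbf e_x$, gives
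$$|w_k(x)|\le\frac{16h}m\Big((P^{n+2-k}|g|)(x)+\boldsymbol\pi^{\mathsf T}|g|\Big).$$
Since $\boldsymbol\pi\le2\mathbf p^{(n+2)}$ and $h\le\sqrt m$, it follows that $\|M_k\|_{L^2}\le39\|g\|/\sqrt m$. Put $\boldsymbol\mu:=\mathbf p^{(4m+2)}$. By (10) and duality, there is a function $\varphi$ with
$$p_x^{(4m)}-\mu_x=b\,\varphi_x\mu_x,\qquad\sum_x\mu_x\varphi_x^2\le1,\qquad b:=41\sqrt{I_m-I_{2m}}/m .$$

Let $B_0:=\{|\varphi|\le1\}$ and $B_l:=\{2^{l-1}<|\varphi|\le2^l\}$ for $l\ge1$. Write the measure $2^{-l}\varphi_\pm1_{B_l}\boldsymbol\mu$ as $s_{l\pm}\boldsymbol\mu_{l\pm}$, where $\boldsymbol\mu_{l\pm}$ is a probability vector. Then
$$\sum_{l,\pm}4^ls_{l\pm}\le\sum_l4^l\boldsymbol\mu(B_l)\le5 .$$
These measures sum to at most $\boldsymbol\mu$. Together with the remainder, they express $\boldsymbol\mu$ as a mixture. The mixture weights have entropy $O(1)$, because $s_{l\pm}\le5\cdot4^{-l}$.

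For a seed $\mathbf q$, let $\eta(\mathbf q):=\mathrm{KL}(\mathbf H^m\mathbf q\|\boldsymbol\pi)-\mathrm{KL}(\mathbf H^{2m}\mathbf q\|\boldsymbol\pi)\ge0$. The average relative entropy of the components of a mixture exceeds that of the mixture by a mutual information. This excess lies between zero and the entropy of the weights. Consequently
$$\sum_{l,\pm}s_{l\pm}\,\eta(\boldsymbol\mu_{l\pm})\le\eta(\boldsymbol\mu)+O(1)=I_{5m+2}-I_{6m+2}+O(1).$$
Now $\Gamma_{8m}=\|\mathbf H^{4m}(\mathbf I-\mathbf H^2)(\mathbf p^{(4m)}-\boldsymbol\mu)\|_1$. Applying (b) to each $\boldsymbol\mu_{l\pm}$ and then Cauchy–Schwarz gives
$$\Gamma_{8m}\le\frac{5b}m\sum_{l,\pm}2^ls_{l\pm}\sqrt{\eta(\boldsymbol\mu_{l\pm})}\lesssim\frac bm\sqrt{1+I_m-I_{8m}} .$$
This proves (c). ∎

### C. Proof of Corollary 1

For (1), use Theorem 2(b) with $m=\lfloor k/4\rfloor\ge k/8$.

For (2), bound $\Delta_k$ by $2$ when $k+1\le2h/\log h$. Otherwise Theorem 2(a) bounds it by $3h^{1/4}/\sqrt{k+1}$. Over $k<4h$ these bounds sum to $O(h/\log h)$. For $m=2^jh$, Theorem 2(b) gives
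$$\sum_{4m\le k<8m}\Delta_k\le20\sqrt{I_m-I_{2m}} .$$
There are $O(\log K)$ such blocks, and their entropy decrements sum to at most $h$. Cauchy–Schwarz gives (2).

For (3), replace $\mathbf v$ by $(\mathbf v+\boldsymbol\pi)/2$, which halves every $\Gamma_k$. Then sum Theorem 2(c) over $m=2^{j-3}$.

For very long walks on an instance we use a standard spectral estimate (cf. [12]). On a connected simple graph with at most $N$ nodes, let $f$ be an eigenfunction with eigenvalue $\lambda<1$ and $\sum_id_if_i^2=1$. Then $f$ changes sign and some $|f_i|\ge1/N$. Cauchy–Schwarz along a path gives $1-\lambda=\sum_{\text{edges}}(f_i-f_j)^2\ge N^{-3}$.

Apply this to the components of the bipartite double cover. Every eigenvalue of $\mathbf H$ other than $\pm1$ then has modulus at most $1-(2N)^{-3}$. Since $\pi_i\ge N^{-2}$, the spectral expansion gives
$$\Delta_k\le N^2e^{-k/(2N)^3}.\tag{11}$$
Over $k\ge K_0:=(2N)^4$ these bounds sum to at most $16N^5e^{-2N}$. With (2), this gives $\sum_k\Delta_k\lesssim\nu$. The matching lower bound follows from Lemma 1 below and the lower bound on $D_{\rm tail}$ for $K=N$, proved in Appendix E. ∎

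### D. Proof of Theorem 1: upper bounds

The identity dictionary gives the bound $K$. By convexity it suffices to approximate each $\mathbf p^{(k)}$, $k\in[K]$. Put $K_1:=\min\{K,K_0\}$, so that $\log K_1\lesssim L$.

**Lemma 1.** *Let $b_k\ge\Delta_k$ on an interval $\mathcal I$ of lengths. One can select at most $2+\epsilon^{-1}\sum_{k\in\mathcal I}b_k$ lengths in $\mathcal I$, depending only on the $b_k$, such that every $\mathbf p^{(k)}$ with $k\in\mathcal I$ is within $\epsilon$ of a selected one.*

*Proof.* Split each parity class greedily into maximal runs $k,k+2,\dots,k'$ with $b_k+\dots+b_{k'-2}\le\epsilon$. Select the first length of each run. Every run except the last in its class has $b_k+\dots+b_{k'}>\epsilon$. ∎

**Simplex mode.** Taking $b_k=\Delta_k$ and using (2) and (11) bounds $D_{\rm tail}$.

For $D_{\rm univ}$, let $b_k$ be the instance-independent bounds: those of Appendix C for $k<4h$, then (1) for $4h\le k<K_0$, and (11) afterwards. Their sum over $[K]$ is $O(\nu/\log\nu+\sqrt\nu L)$.

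**Unconstrained mode.** With the same $b_k$, Lemma 1 covers all lengths outside $[16h^2,K_1/2]$ using $O(\nu/\log\nu)$ atoms.

Let $\mathcal J$ be the set of $j$ with $2^{j+1}\ge8h^2$ and $2^{j+2}<K_1$, and let $J:=|\mathcal J|\lesssim L$. We may assume $J\ge1$. Each remaining length has the form $2^{j+1}+e+2t$, with $j\in\mathcal J$, $e\in\{0,1\}$ and $0\le t\le2^j$. Treat the two parities separately, and write $\mathbf y_j(t):=\mathbf e_{2^{j+1}+e+2t}\in\mathbb R^K$.

*Step 1: hierarchical expansion.* For $i<j$, divide $[0,2^j]$ into $2^i$ equal intervals. If the $r$-th one is $[t-a,t+a]$, put
$$\boldsymbol\psi_{j,i,r}:=\mathbf y_j(t)-\tfrac12\big(\mathbf y_j(t-a)+\mathbf y_j(t+a)\big).$$
For $i\ge j$ put $\boldsymbol\psi_{j,i,r}:=\mathbf 0$. The factorization $\mathbf I-\mathbf H^{2a}=(\mathbf I-\mathbf H^2)\sum_{l<a}\mathbf H^{2l}$ gives $\|\mathbf f(\boldsymbol\psi_{j,i,r})\|_1\le4^{j-i}\Gamma_{2^{j+1}}$. By (3), there is an absolute constant $c_0$ such that, on every instance,
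$$\sum_{j\in\mathcal J}\|\mathbf f(\boldsymbol\psi_{j,i,r})\|_1\le c_0\nu4^{-i}.\tag{12}$$

Let $i_0$ be the least integer with $8c_0\nu4^{-i_0}\le\epsilon\sqrt J$. Then $2^{i_0}\asymp\sqrt\nu J^{-1/4}$, and $0\le i_0\le\min\mathcal J$ for large $N$. Let $\bar{\mathbf y}_j$ be the piecewise linear interpolant of $\mathbf y_j$ on $2^{i_0}$ equal intervals. Refining the interpolation one level at a time gives
$$\mathbf y_j(t)=\bar{\mathbf y}_j(t)+\sum_{i=i_0}^{j-1}\lambda_i\,\boldsymbol\psi_{j,i,r_i},\tag{13}$$
where $\lambda_i\in[0,1]$ and $r_i$ depend on $j$ and $t$.

*Step 2: low-rank substitutes for the identity.* For each $l\ge0$ there is a $J\times J$ matrix $\mathbf A^{(l)}$ with
$$\operatorname{rank}\mathbf A^{(l)}\le4J4^{-l},\qquad\max_{j,j'}\big|[\mathbf A^{(l)}-\mathbf I]_{jj'}\big|\le(2l+2)2^l/\sqrt J .$$
Indeed, let $x:=2^{-l}\sqrt J$. If $x<1$, take the zero matrix. Otherwise choose a prime $q\in[x,2x]$. Since $q^{2l+2}\ge J$, there are $J$ distinct polynomials over $\mathbb F_q$ of degree at most $2l+2$. Let $A^{(l)}_{jj'}$ be the fraction of points of $\mathbb F_q$ at which polynomials $j$ and $j'$ agree [10]. This is a Gram matrix of vectors in $\mathbb R^{q^2}$. Its diagonal entries equal one and its other entries are at most $(2l+2)/q$.

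*Step 3: sharing.* In (13), replace each $\boldsymbol\psi_{j,i,r}$ by
$$\tilde{\boldsymbol\psi}_{j,i,r}:=\sum_{j'\in\mathcal J}A^{(i-i_0)}_{jj'}\boldsymbol\psi_{j',i,r}.$$
By (12), the diffusion changes in $\ell_1$ by at most
$$\sum_{l\ge0}\frac{(2l+2)2^l}{\sqrt J}\,c_0\nu4^{-i_0-l}=\frac{8c_0\nu4^{-i_0}}{\sqrt J}\le\epsilon .$$
The modified coefficient vectors have entries summing to one. They lie in an instance-independent subspace of dimension at most
$$J(2^{i_0}+1)+\sum_{l\ge0}2^{i_0+l}\cdot4J4^{-l}\lesssim\sqrt\nu\,J^{3/4}.$$
Take as atoms the normalized nonzero positive and negative parts of a basis of this subspace. Each atom sums to one, so the mixing weights do too. ∎

### E. Proof of Theorem 1: lower bounds

We first record a rank argument. Suppose an instance has disjoint sets $A_1,\dots,A_m$ and lengths $k_a\in[K]$ with $\mathbf p^{(k_a)}(A_a)\ge0.97$. If $\|\mathbf f_a-\mathbf p^{(k_a)}\|_1\le\epsilon$, then each column of the matrix $[\mathbf f_b(A_a)]_{a,b}$ is within $0.06+\epsilon<1$ of the corresponding identity column in $\ell_1$. The matrix is therefore invertible. So every $\epsilon$-complete dictionary has at least $m$ atoms, in either mode.

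**Short walks.** Let $m:=\min\{K,\lfloor\nu/(2\log\nu)\rfloor\}$. For large $N$, the complete $100m$-ary tree of depth $m$ has at most $2\nu^m\le N$ nodes. With probability at least $0.99$, the walk from the root descends on each of its first $m$ steps. Taking the $A_a$ to be the levels shows that all three sizes are at least $m$.

If $\bar K<\nu^2$, then $\sqrt\nu L\lesssim\nu/\log\nu$ and the proof is complete. Assume from now on that $\bar K\ge\nu^2$, and put $J:=\lfloor L/800\rfloor$. It remains to obtain the terms involving $L$.

**Lemma 2.** *For each $s\in[J]$ there are an integer $\omega\gtrsim\sqrt{\nu/s}$, lengths $k_a\in[K]$ and sequences $F_a(k)\ge0$, indexed by $a\in[J]\times[\omega]$, such that:*

*(i) $F_a(k_a)\ge0.97$, and $\sum_aF_a(k)\le1$ for all $k$.*

*(ii) For every $T\subseteq[J]$ with $|T|\le s$, some simple graph $\mathcal G_T$ on at most $\sqrt N$ nodes, seeded at one node, has disjoint sets $A_a$, $a\in T\times[\omega]$, with $\mathbf p^{(k)}(A_a)=F_a(k)$ for all $k$.*

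*Proof.* Let $R:=2^{16}$ and $n:=\lfloor\nu/(4s)\rfloor$. Let $d=2^r-1$ be the least number of this form with $d\ge\nu R^J$, so that $d+1\le3\nu\bar K^{1/50}$. Put $q_j:=R^{J-j}/d$.

For each $j\in[J]$ create 200 *coarse* bits of type $j$. For each $j\in T$ create also $n$ *fine* bits of type $j$. Give every bit of type $j$ its own $R^{J-j}$ nonzero elements of $\mathbb Z_2^r$. There are enough elements even when $T=[J]$.

Let $\mathcal G_T$ be the Cayley graph of $\mathbb Z_2^{\rm bits}\times\mathbb Z_2^r$ with generators $(\mathbf b_y,y)$ for $y\ne0$. Here $\mathbf b_y$ is the unit vector of the bit that owns $y$, or zero if no bit does. Seed the walk at the origin. Each step flips at most one bit, and flips a given bit of type $j$ with probability $q_j$. If $|T|\le s$, there are at most $2^{\nu/2}(d+1)\le\sqrt N$ nodes.

Encode a bit $b$ by its sign $(-1)^b$. At time $k$, a sign of type $j$ has mean $\lambda_j(k):=(1-2q_j)^k$. The product of two such signs has mean $(1-4q_j)^k\le\lambda_j(k)^2$. Hence the average of $n'$ signs of one type has variance at most $1/n'$.

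As $k$ runs through the integers in $[1/q_j,2/q_j]$, $\lambda_j(k)$ falls from above $0.13$ to below $0.02$, in steps of at most $1/\sqrt n$. We can therefore choose $\omega:=1+\lfloor\sqrt n/210\rfloor$ lengths $k_{j,i}$ in this range whose values of $\lambda_j$ are at least $20/\sqrt n$ apart. All these lengths are at most $2d\le\bar K$.

For $j\in T$, let $A_{j,i}$ be the set of nodes at which:

1. some coarse bit of type $j$ is nonzero;
2. all coarse bits of larger type are zero;
3. the average fine sign of type $j$ differs from $\lambda_j(k_{j,i})$ by less than $10/\sqrt n$.

These sets are disjoint. At time $k_{j,i}$, Chebyshev's inequality shows that condition 1 fails with probability at most $1/(200(1-e^{-2})^2)<0.01$, and condition 3 with probability at most $0.01$. By a union bound, condition 2 fails with probability at most $400/(R-1)<0.01$.

The joint law of the coarse bits and the fine bits of type $j$ is the same for all $T\ni j$. So $F_a(k):=\mathbf p^{(k)}(A_a)$ does not depend on $T$. Finally, $\sum_aF_a(k)\le1$ follows from disjointness in $\mathcal G_{[J]}$, whatever the size of that graph. ∎

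**Tailored dictionaries.** Take $s=J$ and apply the rank argument to $\mathcal G_{[J]}$. This gives $D\ge J\omega\gtrsim\sqrt{\nu L}$.

**Universal dictionaries in simplex mode.** Take $s=1$. For an atom $\mathbf c$, write $F_a(\mathbf c):=\sum_kc_kF_a(k)$. Fix $a=(j,i)$. To approximate $\mathbf p^{(k_a)}$ on $\mathcal G_{\{j\}}$, some atom must have $F_a(\mathbf c)\ge0.97-\epsilon>1/2$. Since $\sum_aF_a(\mathbf c)\le1$, no atom does this for two indices. Thus $D\ge J\omega\gtrsim\sqrt\nu L$.

**Universal dictionaries in unconstrained mode.** Take $s=\lceil\sqrt J\rceil+1$, so that $J\omega\gtrsim\sqrt\nu L^{3/4}$. Suppose $D\le J\omega/2$. We construct an instance on which the dictionary fails.

Consider the orthogonal projector of $\mathbb R^{J\omega}$ onto the orthogonal complement of the $D$ vectors $(F_a(\mathbf c))_a$. Its trace is at least $J\omega/2$, so some diagonal entry is at least $1/2$. The corresponding column $\mathbf z$ satisfies
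$$\|\mathbf z\|_2\le1,\qquad\|\mathbf z\|_\infty\ge\tfrac12,\qquad\sum_az_aF_a(\mathbf c)=0\ \text{ for every atom }\mathbf c.$$

Let $n_j:=\lceil J\max_i|z_{j,i}|\rceil\le J$. By Cauchy–Schwarz, $\sum_jn_j\le J(\sqrt J+1)$. List each $j$ consecutively $n_j$ times, and deal the list cyclically into sets $T_1,\dots,T_J$. Each set has at most $s$ elements, and $j$ lies in exactly $n_j$ of the sets.

Take the disjoint union of $\mathcal G_{T_1},\dots,\mathcal G_{T_J}$, which has at most $J\sqrt N\le N$ nodes. Seed it uniformly on the $J$ origins. Let $g$ equal $Jz_{j,i}/n_j$ on every copy of $A_{j,i}$, and zero elsewhere. Then $|g|\le1$ and
$$g^{\mathsf T}\mathbf p^{(k)}=\sum_az_aF_a(k)\quad\text{for all }k.$$
Hence $g^{\mathsf T}\mathbf f(\mathbf C\boldsymbol\phi)=0$ for every $\boldsymbol\phi\in\mathbb R^D$. But if $|z_b|=\|\mathbf z\|_\infty$, then Lemma 2(i) gives $|g^{\mathsf T}\mathbf p^{(k_b)}|\ge(0.97-0.03)/2>\epsilon$. So $\mathbf p^{(k_b)}$ cannot be approximated, and $D_{\rm unc}>J\omega/2$. ∎

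### F. Proof of Theorem 3

*Upper bound.* Take $\rho=N^{-\tau}$ in Proposition 1, so that $\kappa\asymp\nu$. Let $b_k:=\min\{1,8\kappa/k\}$ for $k<K_0$, and $b_k:=N^{\tau+4}e^{-k/(2N)^3}$ afterwards. Whenever $b_k<1$, it bounds the logarithmic ratio in Proposition 1. For $k\ge K_0$ this follows from (11).

Form the runs of Lemma 1 with threshold $\log(1+\epsilon)<1$. Within a run, each $p_i^{(k)}+\rho\pi_i$ varies by a factor of at most $1+\epsilon$. Moving each $\theta_k$ to the start of its run therefore gives (4). The number of runs is
$$O\Big(1+\sum_{k\le K}b_k\Big)=O\big(\nu\log(1+\bar K/\nu)\big).$$

*Lower bound.* Start with a clique on $\lceil N/2\rceil+1$ nodes. For each $t=2,4,8,\dots$ up to $N^{1/10}$ and each $e\in\{1,2\}$, attach a *trap*. This is a clique on $(t-1)^e+1$ nodes, each joined to $t^e-(t-1)^e$ nodes of the large clique. Seed the walk uniformly on the trap nodes, of which there are at most $4N^{1/5}$.

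Put $\alpha:=1-1/t$. In each step, a trap retains the fraction $\alpha^e$ of its mass and receives at most $2t^2/N$. Its mass at time $j$ therefore satisfies
$$0\le F(j)-F(0)\alpha^{ej}\le2t^3/N\le2N^{-7/10}.$$
For $k\le\min\{K,\nu t/20\}$ we have $F(0)\alpha^{ek}\ge N^{-2/5}/4$.

Suppose $\boldsymbol\beta=\mathbf C\boldsymbol\phi\in\mathcal S^K$ achieves (4) for $\boldsymbol\theta=\mathbf e_k$. Summing (4) over each of the two traps gives
$$\Big|\sum_j\beta_j\alpha^{e(j-k)}-1\Big|\le\epsilon+o(1),\qquad e=1,2.$$
Hence $\sum_j\beta_j(\alpha^{j-k}-1)^2\le3\epsilon+o(1)\le0.16$. The square exceeds $0.39$ when $|j-k|\ge t$. So $\boldsymbol\beta$, and therefore some atom, puts more than half its mass on the window $(k-t,k+t)$. Disjoint windows require distinct atoms.

For $t=2$, place disjoint windows in $(0,\min\{K,\nu/10\}]$. For each power of two $t$ with $4\le t\le\min\{20K/\nu,N^{1/10}\}$, place at least $\nu/80-2$ disjoint windows in $(\nu t/40,\nu t/20]$. These ranges are disjoint. Together with $D\ge1$, this gives $D\gtrsim\nu\log(1+\bar K/\nu)$. ∎
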